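# Optimal evaluation counts for derivative-free regularization of monotone equations with decaying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivative-free iteration of George and Nair solves the Lavrentiev equation with parameter $\alpha$ in about $\alpha^{-1}$ evaluations of a monotone operator $F$. We determine how many evaluations are needed when the singular values of $F'$ are $O(j^{-a})$ on a sufficiently large ball and the regularization error is at most $\varphi(\alpha)$, for a standard source function $\varphi$. The best worst-case error of a deterministic method using $N$ exact evaluations has the order $\varphi(\alpha_\delta)+\varphi(N^{-\nu})$, where $\alpha_\delta\varphi(\alpha_\delta)=\delta$ is the noise level. For self-adjoint derivatives dominated by one unknown operator with this decay, $\nu=a+2$, as for linear equations. If the decay holds only pointwise, then $\nu=\max\{2,a\}$. Without self-adjointness the respective exponents are $a+1$ and, for $a\ge2$, $a$. In the pointwise cases a logarithmic gap remains at $a=2$. A balancing principle attains the upper bounds without knowledge of $\varphi$. Only evaluations of $F$ are counted.

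**Keywords:** Derivative-free method, nonlinear ill-posed equations, Lavrentiev regularization, degree of ill-posedness, information complexity

**MSC 2020:** 47H05, 47J06, 65J15, 65J20, 65Y20

## 1 Introduction

Let $X$ be an infinite-dimensional real Hilbert space and let $F:D(F)\subseteq X\to X$ be monotone. We want to recover a solution $x^\dagger$ of
$$F(x)=y \tag{1.1}$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Given an initial guess $x_0$, Lavrentiev regularization replaces $x^\dagger$ by the solution $x_\alpha^\delta$ of
$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.2}$$
For exact data we write $x_\alpha$.

Semenova [18] solved (1.2) by an iteration that uses only values of $F$. George and Nair [5] showed that its step size can be chosen independently of $\alpha$ when $F'$ is bounded and self-adjoint. Under a range invariance condition they obtained an order optimal error after about $\alpha^{-1}\ln(\alpha/\delta)$ steps. Nesterov's acceleration [15] improves $\alpha^{-1}$ to $\alpha^{-1/2}$; see [10] for a recent extension to monotone operators.

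These counts ignore the usual cause of ill-posedness, which is the decay of the singular values of $F'$. For linear equations this decay makes the conjugate gradient method much faster (see [2] and [4, Chapter 7]). We ask how much of this gain survives for nonlinear equations, and whether it depends on a nonlinearity condition.

Throughout, $F$ is monotone and continuously Fréchet differentiable on the closed ball $B=\overline{B(x_0,r)}\subseteq D(F)$. The singular values of a bounded operator $T$ are $s_j(T)=\inf\{\|T|_V\|:\operatorname{codim}V<j\}$. Fix $L>0$ and $a\ge0$. Each condition below is required for all $x\in B$. The letter $A$ denotes a positive self-adjoint operator, independent of $x$, with $s_j(A)\le Lj^{-a}$ for all $j$.

| Class | Condition | Exponent $\nu$ |
|---|---|---|
| (Ms) | $F'(x)$ is self-adjoint and $F'(x)\le A$ | $a+2$ |
| (M) | $F'(x)F'(x)^*\le A^2$ | $a+1$ |
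| (Ps) | $F'(x)$ is self-adjoint and $s_j(F'(x))\le Lj^{-a}$ for all $j$ | $\max\{2,a\}$ |
| (P) | $s_j(F'(x))\le Lj^{-a}$ for all $j$, where $a\ge2$ | $a$ |

A *method* is a deterministic procedure that evaluates $F$ exactly at adaptively chosen points and returns an element of $X$. It knows $x_0$, $y^\delta$, $\delta$ and the parameters of the class, but it does not know $A$. Its cost is the number of evaluations.

Suppose that $\|x_\alpha-x^\dagger\|\le\varphi(\alpha)$, with $\varphi$ and $r$ as in Assumption 3.1, and that $0<\delta\le L\varphi(L)$. Theorems 3.4 and 4.2 show that in each class the best worst-case error at cost $N$ has the order
$$\varphi(\alpha_\delta)+\varphi(LN^{-\nu}),\qquad\text{where }\alpha_\delta\varphi(\alpha_\delta)=\delta. \tag{1.3}$$
The only exception is $a=2$ in (Ps) and (P), where our lower bound loses a logarithm. Apart from that case, if $\varphi(\alpha)=\alpha^p$ with $0<p\le1$, the optimal error $O(\delta^{p/(p+1)})$ costs exactly the order of $\delta^{-1/(\nu(p+1))}$ evaluations.

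The lower bounds for (Ms) and (M) come from linear equations, so nonlinearity is free under a common majorant. The range invariance condition of [5] provides such a majorant. Without one, nonlinear problems are strictly harder for $a>0$: in (Ps), decay with $a<2$ does not help at all, and for $a>2$ two powers of $N$ are lost. Even so, the cost is controlled by the singular values alone, however the singular vectors move with $x$.

Among earlier results, the closest we know are in convex optimization. Liu et al. [11] treat Hessians with bounded Schatten norms, for quadratic objectives or under a Lipschitz condition on the Hessian. Jiang and Mokhtari [8] learn a metric from failed steps, also under a Lipschitz condition and with bounds depending on the dimension. Bubeck and Lee [3] combine first-order methods with cutting planes in the span of the observed gradients. We use the last two ideas, but our bounds involve neither a dimension nor a modulus of continuity of $F'$.

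We also use the centre-of-gravity method and resisting oracles [14], accuracy certificates [13], the steps of Nesterov [15] and Korpelevich [9], and a Gaussian change of variables as in [17]. Our methods require Gaussian integrals over finite-dimensional polyhedra and have large constants. We make no claim about their arithmetic cost.

Section 2 constructs the methods. Section 3 proves upper and lower error bounds. Section 4 treats the a priori and adaptive choice of $\alpha$.

## 2 The methods and their convergence analysis

All four conditions imply $\|F'(x)\|\le L$. A *residual with parameter* $\alpha>0$ is a map $R(x)=F(x)+\alpha x-w_0$ with a known $w_0\in X$. We call $z$ *admissible* for $R$ if
$$\overline{B(z,5D)}\subseteq B,\qquad\text{where } D:=\|R(z)\|/\alpha .$$
Since $\langle R(x),x-z\rangle\ge0$ for $\|x-z\|=D$, the Browder–Minty theorem then gives a zero $x^*$ of $R$ with $\|x^*-z\|\le D$.

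Our first task is to find, for fixed $\varepsilon\in(0,1)$, a point $\bar z$ with
$$\|\bar z-x^*\|\le\varepsilon D. \tag{2.1}$$
While doing so we translate $z$ to the origin, and we stop at once if an evaluation of $R$ returns zero. For an integer $n\ge1$ put
$$\omega=\varepsilon^2\alpha D^2,\qquad \sigma=2D/\sqrt n .$$
On any finite-dimensional subspace $Y$, let $\gamma$ be the centred Gaussian measure with covariance $\sigma^2I$.

Each method makes $n$ *cuts*. The $t$-th cut consists of a point $u_t$ and the value $g_t=R(u_t)$. Before it is made, define
$$P_t=\{x:\langle g_i,x-z_i\rangle\le0\text{ for all }i<t\},$$
and let $z_t$ be the barycentre of $\gamma$ restricted to $P_t\cap Y$, where $Y$ contains $g_1,\dots,g_{t-1}$. As $\gamma$ is a product measure, $z_t$ lies in the span of these vectors and does not depend on $Y$. In particular $z_1=0$.

After the last cut, choose a probability vector $\pi$ minimizing
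$$\max_{\|v\|\le D}\ \sum_{t=1}^n\pi_t\langle g_t,u_t-v\rangle, \tag{2.2}$$
and return $\bar z=\sum_t\pi_tu_t$.

**Lemma 2.1.** *Let $Y$ be a finite-dimensional subspace containing $g_1,\dots,g_n$.*

(a) *$\|z_t\|\le3D$ for all $t\le n$.*

(b) *If $v\in Y$, $\|v\|\le D$, and $S\subseteq Y$ is a Borel set with $v+S\subseteq P_{n+1}$, then $\gamma(S)<e^{-n/10}$.*

(c) *If (2.1) fails, there is $v\in Y$ with $\|v\|\le D$ and $\langle g_t,u_t-v\rangle>\omega$ for all $t$.*

*Proof.* For a log-concave probability density, every half-space containing the barycentre has measure at least $1/e$ (see [12, Lemma 5.12]). Hence
$$e^{-(t-1)}\le\gamma(P_t)\le(1-1/e)^{t-1}.$$
Jensen's inequality for $x\mapsto\exp(\langle z_t,x\rangle/\sigma^2)$ on $P_t$ gives
$$e^{\|z_t\|^2/\sigma^2}\le\gamma(P_t)^{-1}e^{\|z_t\|^2/(2\sigma^2)}.$$
Thus $\|z_t\|^2\le2\sigma^2n=8D^2$, which proves (a).

For (b), the Cauchy–Schwarz inequality gives
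$$\gamma(S)^2=\Big(\int_{v+S}e^{\langle x,v\rangle/\sigma^2-\|v\|^2/(2\sigma^2)}\,d\gamma\Big)^2\le\gamma(P_{n+1})e^{\|v\|^2/\sigma^2}\le(1-1/e)^ne^{n/4}<e^{-n/5}.$$

If (2.1) fails, the minimum of (2.2) is at least
$$\sum_t\pi_t\langle g_t,u_t-x^*\rangle\ge\alpha\sum_t\pi_t\|u_t-x^*\|^2\ge\alpha\|\bar z-x^*\|^2>\omega.$$
The maximum in (2.2) can be restricted to $v\in Y$, so the minimax theorem yields (c). □

**Method A.** Make the cuts with $u_t=z_t$.

**Theorem 2.2.** *There are $n_\varepsilon,c_\varepsilon>0$, depending only on $\varepsilon$, such that Method A achieves (2.1) whenever $n\ge n_\varepsilon$ and*
$$\sum_{j=1}^n\ln\Big(1+\frac{s_j(F'(x))}{\alpha}\Big)\le c_\varepsilon n\qquad\text{for all }x\in B. \tag{2.3}$$

*Proof.* Put $\tau=\varepsilon^2/450$, $\eta=\tau^2/256$ and $c_\varepsilon=\tau\eta/2$. Let $Y=\operatorname{span}\{x^*,g_1,\dots,g_n\}$, with orthogonal projection $\Pi$. On $U=\{w\in Y:\|w\|\le4D\}$ define
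$$E(w)=\Pi\big(F(x^*+w)-F(x^*)\big),\qquad T(w)=w+\frac{E(w)}{\tau\alpha}.$$

We first show that $E$ is small on a set of large measure. Monotonicity gives $\langle E(w),w\rangle\ge0$. Therefore $T(U)\supseteq U$ by Brouwer's theorem, and
$$\|T(w)\|^2\ge\|w\|^2+\|E(w)\|^2/(\tau\alpha)^2 .$$
Weyl's inequality $|\det(I+K)|\le\prod_j(1+s_j(K))$, the bound $\ln(1+s/\tau)\le\tau^{-1}\ln(1+s)$ and $\dim Y\le n+1$ turn (2.3) into $|\det T'|\le e^{\eta n}$. Markov's inequality gives $\gamma(U)\ge1/2$. By a change of variables,
$$\frac12\le\gamma(T(U))\le e^{\eta n}\int_U\exp\Big(-\frac{\|E(w)\|^2}{2\sigma^2\tau^2\alpha^2}\Big)\,d\gamma(w).$$
The integrand is below $e^{-n/8}$ wherever $\|E(w)\|>\tau\alpha D$.

Now let
$$S=\{w\in U:\ \|E(w)\|\le\tau\alpha D,\ \ \langle z_t-x^*,w\rangle\le\tau D^2\text{ for all }t\le n\}.$$
Since $\|z_t-x^*\|\le4D$, the Gaussian tail bound shows that
$$\gamma(S)\ge\tfrac12e^{-\eta n}-e^{-n/8}-ne^{-\tau^2n/128}\ge e^{-n/20}$$
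for $n\ge n_\varepsilon$.

We have $g_t=F(z_t)-F(x^*)+\alpha(z_t-x^*)$. For $w\in S$, monotonicity at the points $z_t$ and $x^*+w$ therefore gives
$$\langle g_t,x^*+w-z_t\rangle\le\langle E(w),x^*+w-z_t\rangle+\alpha\langle z_t-x^*,w\rangle\le9\tau\alpha D^2=\frac{\omega}{50}.$$
Suppose that (2.1) fails and take $v$ from Lemma 2.1(c). Then
$$\tfrac1{50}v+\tfrac{49}{50}x^*+\tfrac{49}{50}S\subseteq P_{n+1}.$$
But $\gamma(\tfrac{49}{50}S)\ge(\tfrac{49}{50})^{n+1}\gamma(S)>e^{-n/10}$, contradicting Lemma 2.1(b). □

The other two methods also learn a metric $H$, which starts as $\lambda I$. An *update with* $h$ replaces $H$ by $H+h\otimes h$, where $(h\otimes h)v=\langle v,h\rangle h$. We write
$$\|v\|_H^2=\langle Hv,v\rangle,\qquad \|v\|_*^2=\langle H^{-1}v,v\rangle,\qquad\rho=2\sigma\sqrt\lambda .$$

**Lemma 2.3.** *Let $M$ be a positive self-adjoint operator with*
$$\sum_{j=1}^n\ln\Big(1+\frac{n\,s_j(M)}{j\lambda}\Big)\le\frac n{40}. \tag{2.4}$$
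*Suppose that every update satisfies $h\otimes h\le M$, and $\|h\|_*\ge1/4$ in the metric preceding it. Then there are fewer than $n$ updates. If, moreover, each of the $n$ cuts satisfies*
$$\rho\|g_t\|_*\le\omega+\langle g_t,z_t-u_t\rangle \tag{2.5}$$
*at the time it is made, then (2.1) holds.*

*Proof.* After $k\le n$ updates write $H=\lambda I+W$. Let $\Pi$ be an orthogonal projection of codimension less than $j$. Then $\operatorname{tr}(\Pi W\Pi)\le n\|\Pi M\Pi\|$, so $s_j(\Pi W\Pi)\le n\|\Pi M\Pi\|/j$. The min-max principle gives $s_{2j-1}(W)\le n\,s_j(M)/j$. Each update multiplies $\det(H/\lambda)$ by $1+\|h\|_*^2$, and $W$ has rank at most $n$. Hence (2.4) yields
$$k\ln\tfrac{17}{16}\le\ln\det(H/\lambda)\le n/20 .$$
This excludes $k=n$.

Now let $H$ be the final metric. Updates decrease $\|\cdot\|_*$, so (2.5) holds for this $H$ too. The span $Y$ of all $g_t$ and all update vectors is invariant under $H$. Let $\gamma'$ be the centred Gaussian measure on $Y$ with covariance $\sigma^2\lambda H^{-1}$. Then
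$$d\gamma'/d\gamma\le\det(H/\lambda)^{1/2}\le e^{n/40}.$$
Consider
$$S=\{w\in Y:|\langle g_t,w\rangle|\le\rho\|g_t\|_*\text{ for all }t\}.$$
Under $\gamma'$ each of these $n$ slabs extends over two standard deviations on either side, so it has measure above $0.95$. By Šidák's inequality [19], the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\gamma(S)\ge e^{-n/40}\,0.95^n>e^{-n/10}.$$
If (2.1) failed, then (2.5) and Lemma 2.1(c) would give $v+S\subseteq P_{n+1}$, contradicting Lemma 2.1(b). □

**Method B.** Take $\lambda=\varepsilon^2\alpha n^2/16$, so that $\rho^2=n\omega$, and set $x=0$. Repeat the following steps until $n$ cuts have been made. Here $t$ is the index of the next cut.

1. Put $u=(nx+z_t)/(n+1)$ and evaluate $g=R(u)$.
2. If $\rho\|g\|_*\le\omega+\langle g,z_t-u\rangle$, make the cut $u_t=u$ and return to step 1.
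3. Otherwise put $s=-\dfrac{\rho}{n}\dfrac{H^{-1}g}{\|g\|_*}$ and evaluate $R(u+s)$.
4. If $\langle R(u+s)-g,s\rangle\le\frac12\|s\|_H^2$, replace $x$ by $u+s$. If not, update with $h=p/\sqrt{\langle p,s\rangle}$, where $p=F(u+s)-F(u)$.

**Theorem 2.4.** *Let $F'(x)$ be self-adjoint with $F'(x)\le A$ on $B$. If $n\ge8/\varepsilon$ and (2.4) holds with $M=A$, then Method B achieves (2.1) with at most $5n/\varepsilon^2$ evaluations.*

*Proof.* On $B$ we have $R=\nabla f$ for an $\alpha$-strongly convex function $f$, and
$$f(v)\ge f(0)-\alpha D\|v\|+\tfrac\alpha2\|v\|^2. \tag{2.6}$$
Also $\lambda\ge4\alpha$ and $\|s\|_H^2=\omega/n$, so $\|s\|\le D$. As long as $f(x)\le f(0)$, (2.6) gives $\|x\|\le2D$. Then $\|u\|\le3D$ and $\|u+s\|\le4D$, so both evaluation points lie in $B$.

Suppose that step 4 replaces $x$, and put $d=\langle g,z_t-u\rangle$. Since $u-x=(z_t-u)/n$, convexity gives $f(u)\le f(x)+d/n$. The test in step 2 has failed, so $\langle g,s\rangle<-(\omega+d)/n$. Consequently
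$$f(u+s)\le f(u)+\langle R(u+s),s\rangle\le f(x)+\frac dn-\frac{\omega+d}n+\frac{\omega}{2n}=f(x)-\frac{\omega}{2n}.$$
Thus $f(x)\le f(0)$ persists. By (2.6), $x$ is replaced at most $n/\varepsilon^2$ times.

Suppose instead that step 4 makes an update. Since $\alpha\|s\|^2\le\frac14\|s\|_H^2$, we have $\langle p,s\rangle>\frac14\|s\|_H^2$, and so
$$\|h\|_*^2\ge\langle h,s\rangle^2/\|s\|_H^2>1/4 .$$
Moreover $p=Ks$, where $K=\int_0^1F'(u+\theta s)\,d\theta$ satisfies $0\le K\le A$. The Cauchy–Schwarz inequality for the form of $K$ gives $h\otimes h\le K\le A$.

Lemma 2.3 now applies. The number of evaluations is at most $n+2n+2n/\varepsilon^2$. □

**Remark 2.5.** Suppose that $\|A\|\le L$ and that all but $d$ singular values of $A$ are at most $\ell$. By (2.7) below, Theorem 2.4 applies with
$$n=O_\varepsilon\big(1+d\ln(2+L/\alpha)+\sqrt{\ell/\alpha}\big).$$
Thus $d$ unknown stiff directions enter the cost additively, as outlying eigenvalues do for conjugate gradients [2].

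**Method C.** Take $\lambda=\varepsilon^2\alpha n/16$, so that $\rho^2=\omega$. Repeat the following steps until $n$ cuts have been made.

1. Put $s=-\rho H^{-1}R(z_t)/\|R(z_t)\|_*$ and $u=z_t+s$, and evaluate $g=R(u)$.
2. If $\|g-R(z_t)\|_*\le\rho/2$, make the cut $u_t=u$. Otherwise update with $h=(F(u)-F(z_t))/\rho$.

**Theorem 2.6.** *Let $F'(x)F'(x)^*\le A^2$ on $B$. If $n\ge64/\varepsilon^2$ and (2.4) holds with $M=A^2/\lambda$, then Method C achieves (2.1) with at most $4n$ evaluations.*

*Proof.* Again $\lambda\ge4\alpha$, and $\|s\|\le\rho/\sqrt\lambda\le D$, so $u\in B$. At a cut,
$$\langle g,z_t-u\rangle\ge\rho\|R(z_t)\|_*-\rho^2/2\ge\rho\|g\|_*-\rho^2,$$
which is (2.5). At an update, $\|\alpha s\|_*\le\alpha\rho/\lambda\le\rho/4$ gives $\|h\|_*>1/4$. Finally,
$$|\langle F(u)-F(z_t),v\rangle|\le\|s\|\,\|Av\|\qquad\text{for all }v,$$
so $h\otimes h\le A^2/\lambda$. Apply Lemma 2.3. □

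**Corollary 2.7.** *In each of the four classes, for $\alpha\le2L$, one can achieve (2.1) with at most $C(a,\varepsilon)(L/\alpha)^{1/\nu}$ evaluations.*

*Proof.* Let $b\ge0$, $c>0$ and $\theta=1/(2b+1)$. Since $\ln(1+s)\le s^\theta/\theta$ and $b\theta\le1/2$,
$$\sum_{j=1}^n\ln\big(1+c(n/j)^b\big)\le(4b+2)\,c^{\theta}n. \tag{2.7}$$
Put $\kappa=L/\alpha$. The sums in (2.3) and (2.4) are bounded by (2.7) with the following values:

- Method A: $b=a$ and $c=\kappa n^{-a}$.
- Method B: $b=a+1$ and $c=16\varepsilon^{-2}\kappa n^{-a-2}$.
- Method C: $b=2a+1$ and $c=(16\varepsilon^{-2}\kappa n^{-a-1})^2$.

Taking $n$ to be a large multiple of $\kappa^{1/\nu}$ settles (P), (Ms), (M), and (Ps) with $a\ge2$. For (Ps) with $a<2$, use Method B with $A=LI$ and decay exponent $0$. □

The quantity $D$ in (2.1) may be much larger than the initial error. We remove this defect by recursive regularization, a device used in [1] to make gradients small.

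**Theorem 2.8.** *Let $F$ belong to one of the four classes, and let $R$ be a residual with parameter $\alpha\le L$ and zero $x^*$. Given $z$ with $\overline{B(x^*,25\|z-x^*\|)}\subseteq B$, one can compute $z'$ with*
$$\|z'-x^*\|\le\tfrac12\|z-x^*\|$$
*using at most $C(a)(L/\alpha)^{1/\nu}$ evaluations. The value of $\|z-x^*\|$ is not needed.*

*Proof. Step 1: halving the residual.* Let $R$ have any parameter $\alpha>0$, and let $z$ be admissible. We construct $z'\in\overline{B(z,5D)}$ with $\|R(z')\|\le\frac12\|R(z)\|$. Let $T(\alpha)$ denote the worst-case cost.

For $\alpha\ge2L$ take $z'=z-R(z)/\alpha$. Then $R(z')=F(z')-F(z)$ has norm at most $\frac12\|R(z)\|$, so $T(\alpha)=1$.

For $\alpha<2L$ we proceed recursively. Fix a power of two $J$ such that $m:=\log_2(8J)\le\frac12J^{1/\nu}$. Compute $\bar z$ by Corollary 2.7 with $\varepsilon=1/(8J)$, and project it onto $\overline{B(z,D)}$, which preserves (2.1). The residual
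$$\tilde R(x)=R(x)+(J-1)\alpha(x-\bar z)$$
has parameter $J\alpha$ and satisfies
$$\|\tilde R(z)\|\le J\alpha D,\qquad \|\tilde R(x^*)\|\le\alpha D/8 .$$
Starting from $z$, halve $\tilde R$ successively $m$ times. The point $z$ is admissible for $\tilde R$. Each later starting point $x$ has $\|\tilde R(x)\|\le J\alpha D/2$, hence $\|x-z\|\le3D/2$. The ball it requires therefore lies in $\overline{B(z,4D)}$.

The final point $z'$ satisfies $\|\tilde R(z')\|\le\alpha D/8$, and so
$$J\alpha\|z'-x^*\|\le\|\tilde R(z')-\tilde R(x^*)\|\le\alpha D/4.$$
As $R(z')=\tilde R(z')-\tilde R(x^*)-(J-1)\alpha(z'-x^*)$, we get $\|R(z')\|\le\alpha D/2$.

The cost obeys $T(\alpha)\le C(L/\alpha)^{1/\nu}+mT(J\alpha)$. By the choice of $J$, induction gives $T(\alpha)\le C'(L/\alpha)^{1/\nu}$ for all $\alpha<2JL$.

*Step 2: halving the error.* Put $d=\|z-x^*\|$, $\mu_j=2^j\alpha$ and
$$R_j(x)=R(x)+(\mu_j-\alpha)(x-z).$$
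This residual has parameter $\mu_j$, and $\|R_j(x^*)\|\le\mu_jd$. Let $k\ge0$ be least with $\mu_k\ge L$. Then $\|R_k(z)\|\le(L+\alpha)d\le4\mu_kd$.

Suppose that $x\in B$ satisfies $\|R_j(x)\|\le4\mu_jd$. Then $\|x-x^*\|\le5d$, so $x$ is admissible for $R_j$. Three applications of Step 1 give $x'$ with $\|R_j(x')\|\le\mu_jd/2$. Thus $\|x'-z\|\le5d/2$, and for $j\ge1$,
$$\|R_{j-1}(x')\|\le\|R_j(x')\|+\mu_{j-1}\|x'-z\|\le4\mu_{j-1}d .$$
We may therefore descend from $j=k$ to $j=0$. The last point $z'$ has $\|R(z')\|\le\alpha d/2$, whence $\|z'-x^*\|\le d/2$. The total cost $3\sum_jT(\mu_j)$ is bounded by a geometric series of the required order. □

## 3 Error bounds under source conditions

The smoothness of the solution enters only through the regularization error.

**Assumption 3.1.** The function $\varphi:(0,L]\to(0,\infty)$ is continuous and increasing with $\varphi(0+)=0$, and the following hold.

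(i) $\alpha\varphi(\lambda)/(\lambda+\alpha)\le\varphi(\alpha)$ for all $\alpha,\lambda\in(0,L]$.

(ii) A number $r_0\ge\max\{\|x^\dagger-x_0\|,2\varphi(L)\}$ is known, and $r\ge115r_0$.

(iii) $\|x_\alpha-x^\dagger\|\le\varphi(\alpha)$ for all $\alpha\in(0,L]$.

Under (ii), $x_\alpha$ exists in $B$ for every $\alpha>0$. The same holds for $x_\alpha^\delta$ when $\alpha\ge\delta/r_0$, and
$$\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha$$
(see [20, Theorem 1.1] and [5, Lemma 2.1]). From now on $0<\delta\le L\varphi(L)$, and $\alpha_\delta\in(0,L]$ is defined by (1.3).

**Remark 3.2.** Condition (iii) holds with $\varphi(\alpha)=O(\alpha)$ if $F'$ is Lipschitz continuous and $x_0-x^\dagger$ lies in the range of $F'(x^\dagger)$; see [20]. Bounds of this kind also follow from variational source conditions [7].

Under the source and range invariance conditions of [5], Theorem 3.3 of that paper gives (iii) up to a constant factor. If its range invariance condition holds on $B$ with constant $k_0$, then
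$$F'(x)v=F'(x_0)\tilde v\qquad\text{with }\|\tilde v\|\le(1+k_0r)\|v\| .$$
For self-adjoint derivatives this gives $F'(x)^2\le(1+k_0r)^2F'(x_0)^2$. The square root is operator monotone, so $A=(1+k_0r)F'(x_0)$ is a majorant as in (Ms).

Put $\alpha_i=2^{-i}L$ and $\xi_0=x_0$. For $i\ge1$ with $\alpha_i\ge\delta/r_0$, obtain $\xi_i$ from $\xi_{i-1}$ by applying Theorem 2.8 three times to (1.2) with $\alpha=\alpha_i$.

**Theorem 3.3.** *In each of the four classes, under Assumption 3.1, these points are well defined and*
$$\|\xi_i-x^\dagger\|\le2\Big(\varphi(\alpha_i)+\frac\delta{\alpha_i}\Big).$$
*Computing $\xi_0,\dots,\xi_i$ costs at most $C_1(2^{i/\nu}-1)$ evaluations, where $C_1$ depends only on $a$.*

*Proof.* Let $E_i=\varphi(\alpha_i)+\delta/\alpha_i$. Then $\|x_{\alpha_i}^\delta-x^\dagger\|\le E_i\le3r_0/2$, and (i) gives $E_{i-1}\le3E_i$. The case $i=0$ follows from (iii) and
$$L\|x_L-x_0\|=\|F(x_L)-F(x^\dagger)\|\le L\varphi(L).$$

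If the assertion holds for $i-1$, then
$$\|\xi_{i-1}-x_{\alpha_i}^\delta\|\le2E_{i-1}+E_i\le\min\{7E_i,\ 9r_0/2\}.$$
Since $\|x_{\alpha_i}^\delta-x_0\|\le5r_0/2$ and $r\ge115r_0$, Theorem 2.8 applies. It gives $\|\xi_i-x^\dagger\|\le7E_i/8+E_i\le2E_i$. Stage $i$ costs $O(2^{i/\nu})$ evaluations, and summation finishes the proof. □

We next show that no method can do better. Linear chains are classical in such proofs [14, 15], and smoothed maxima were used in [6]. For the pointwise classes we use a nested smoothed maximum whose Hessian has the prescribed spectral decay at every point.

**Theorem 3.4.** *Fix one of the four classes, a function $\varphi$ as in Assumption 3.1 satisfying (i), and numbers $r_0\ge2\varphi(L)$ and $r\ge115r_0$. For every method of cost at most $N\ge1$ there is a problem in the class, satisfying Assumption 3.1, on which its error is at least*
$$c(a)\big(\varphi(\alpha_\delta)+\varphi(LN^{-\nu})\big).$$
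*For (Ps) and (P) with $a=2$, the term $N^{-\nu}$ must be replaced by $N^{-2}/\ln(16N)$.*

*Proof.* We take $x_0=0$. It suffices to prove the bound for each term separately.

For the first term, take a unit vector $q$ and let
$$F(x)=\alpha_\delta\langle x,q\rangle q,\qquad x^\dagger=\pm\varphi(\alpha_\delta)q .$$
Both choices belong to every class, satisfy (iii) by (i), and are compatible with $y^\delta=0$. On one of them the error is at least $\varphi(\alpha_\delta)$.

For the second term put $n=16N$. Call a $C^1$ map $G:\mathbb R^n\to\mathbb R^n$ a *chain* if:

- $G-I$ is monotone;
- whenever $t_j=0$ for all $j\ge k$, we have $G_j(t)=0$ for all $j>k$;
- its zero $t^*$ is nonzero and satisfies $\|(t_j^*)_{j>N}\|\ge\|t^*\|/4$.

The last property follows from
$$\sum_jt_j^*=-n,\qquad\|t^*\|\le2\sqrt n. \tag{3.1}$$
Indeed, the first $N$ coordinates then have absolute sum at most $2\sqrt{nN}=n/2$. The remaining ones therefore have norm at least $\sqrt n/2$.

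*From chains to lower bounds.* Given a chain, $\lambda\in(0,L]$ and an isometry $Q:\mathbb R^n\to X$, put
$$\beta=\frac{\varphi(\lambda)}{\|t^*\|},\qquad F(x)=\lambda\beta\,QG(Q^*x/\beta),\qquad x^\dagger=\beta Qt^*,\qquad y^\delta=y=0.$$
The range of $Q$ contains $x_\alpha$, and $F$ is $\lambda$-strongly monotone there. Hence
$$\|x_\alpha-x^\dagger\|\le\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le\varphi(\alpha).$$

We choose the columns $q_k$ of $Q$ while the method runs. We may assume that it makes exactly $N$ queries $w_1,\dots,w_N$. After the $k$-th query, take a unit vector $q_k$ orthogonal to $w_1,\dots,w_k$ and to the previous columns. All later columns will also be orthogonal to $w_k$, so the chain property determines $F(w_k)$ from $q_1,\dots,q_k$.

Choose the remaining columns orthogonal to all queries and to the output. The error is then at least $\varphi(\lambda)/4$. By (i), it remains to find chains for which $F$ lies in the class with $\lambda\ge c(a)Ln^{-\nu}$.

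*Class (M).* Take $G_j(t)=t_j+n(t_j-t_{j-1})$, with $t_0=1$. This is a chain, because $t_j^*=(n/(n+1))^j\in[1/e,1]$. Since $\|G'\|\le3n$, we may take $\lambda=Ln^{-a-1}/3$ and $A=Ln^{-a}QQ^*$.

*Class (Ms).* Let $G$ be the gradient of
$$\tfrac12\|t\|^2+\tfrac12n^2\Delta(t)^2+nt_1,\qquad \Delta(t)^2=\sum_{j<n}(t_j-t_{j+1})^2 .$$
Summing the equations $G_j(t^*)=0$ gives $\sum_jt_j^*=-n$. Testing them with $t^*$ gives
$$\|t^*\|^2+n^2\Delta(t^*)^2=-nt_1^*\le n\big(1+\sqrt n\,\Delta(t^*)\big).$$
Thus $\|t^*\|^2\le5n/4$, and (3.1) holds. Since $\|G'\|\le5n^2$, we may take $\lambda=Ln^{-a-2}/5$ and the same $A$.

*Classes (Ps) and (P).* Let $b=\max\{a,3/2\}$. For $K\ge1$ define
$$h(s)=\begin{cases}(1+K^2s^2)^{-1/(2b-2)},&s\le0,\\ 1,&s\ge0,\end{cases}\qquad \psi(s)=\int_0^sh(\theta)\,d\theta .$$
Then $h\in C^1$, $0<h\le1$, $\psi(s)\ge s$, and
$$0\le h'\le\frac K{b-1}\,h^b. \tag{3.2}$$
The function $\Psi(s)=-\psi(-s)$ is concave and increasing, and
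$$\Psi(1)\le\int_0^1\min\{1,(Ks)^{-1/(b-1)}\}\,ds .$$
We can therefore arrange that $\Psi(1)\le1/n$ by taking, with $C(a)\ge1$,
$$K=C(a)\,n^{\max\{2,a\}-1}\quad(a\ne2),\qquad K=C(2)\,n\ln n\quad(a=2).$$

Define functions on $\mathbb R^n$ by
$$v_n(t)=t_n,\qquad v_k(t)=v_{k+1}(t)+\psi\big(t_k-v_{k+1}(t)\big),$$
and let $G=\nabla f$, where $f(t)=nv_1(t)+\frac12\|t\|^2$. Write $h_k$ and $h_k'$ for the values of $h$ and $h'$ at $t_k-v_{k+1}(t)$. Differentiation gives
$$\nabla v_k=h_ke_k+(1-h_k)\nabla v_{k+1},$$
so $\nabla v_k$ is a probability vector supported on $\{k,\dots,n\}$. Differentiating again,
$$\nabla^2v_1=\sum_{k<n}p_kh_k'\,d_k\otimes d_k,\qquad p_k=\prod_{i<k}(1-h_i),\qquad d_k=e_k-\nabla v_{k+1}. \tag{3.3}$$
In particular $v_1$ is convex. If $t_j=0$ for all $j\ge k$, then $v_j(t)=0$ for all $j\ge k$ and $\nabla v_k(t)=e_k$. This proves the first two properties of a chain.

To check (3.1), note that $t^*=-n\nabla v_1(t^*)$. Hence $t^*\le0$, $\sum_jt_j^*=-n$, and some index $k$ satisfies $v_k(t^*)\ge t_k^*\ge-1$. The map $w\mapsto w+\psi(t_i^*-w)$ is nondecreasing, and for $w\le0$ its value is at least $w-\Psi(|t_i^*|)$. Downward induction and Jensen's inequality give
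$$v_1(t^*)\ge-1-\sum_{i=1}^n\Psi(|t_i^*|)\ge-1-n\Psi(1)\ge-2.$$
Since $f(t^*)\le f(0)=0$, we obtain $\|t^*\|^2\le4n$. Thus $G$ is a chain.

It remains to bound the singular values. From $(1-h_k)^{1/b}\le1-h_k/b$ we get
$$\sum_{k<n}p_k^{1/b}h_k\le b\sum_{k<n}\big(p_k^{1/b}-p_{k+1}^{1/b}\big)\le b .$$
By (3.2), the $j$-th largest coefficient $p_kh_k'$ in (3.3) is therefore at most $CKj^{-b}$. Remove the $j-1$ terms with the largest coefficients. As $\|d_k\|^2\le2$ and $b>1$, the remaining sum has trace at most $CKj^{1-b}$, so its $j$-th eigenvalue is at most $CKj^{-b}$. Hence $s_{2j-1}(\nabla^2v_1)\le CKj^{-b}$.

Using $b\ge a$ and $nK\ge n^a$, we conclude that
$$s_j(G'(t))\le C'(a)\,nK\,j^{-a}\qquad\text{for all }t\in\mathbb R^n,\ j\le n .$$
The choice $\lambda=L/(C'(a)nK)$ puts $F$ in (Ps), and also in (P) if $a\ge2$. It has the required order, with the stated logarithm when $a=2$. □

The examples for (Ms) are affine and satisfy $x_0-x^\dagger=\varphi(F'(x_0))v$ with $\|v\|\le1$. The exponent $a+2$ therefore cannot be improved even under all the hypotheses of [5]. For non-self-adjoint derivatives with pointwise decay and $a<2$, Methods A and C give the exponent $\max\{1,a\}$. We do not know whether this is optimal for $0<a<2$.

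## 4 Parameter choice and stopping rules

In this section $F$ belongs to one of the four classes, Assumption 3.1 holds, and $0<\delta\le L\varphi(L)$.

### 4.1 A priori rule

Let $i_\delta$ be the least index with $\alpha_{i_\delta}\le\alpha_\delta$. Then
$$\alpha_{i_\delta}>\alpha_\delta/2\ge\delta/r_0, \tag{4.1}$$
so $\xi_{i_\delta}$ is defined. Theorem 3.3 and (4.1) give the following result.

**Theorem 4.1.** *The point $\xi_{i_\delta}$ costs at most $C_1(2L/\alpha_\delta)^{1/\nu}$ evaluations and satisfies*
$$\|\xi_{i_\delta}-x^\dagger\|\le6\varphi(\alpha_\delta).$$

### 4.2 Adaptive scheme and stopping rule

When $\varphi$ is unknown, we use the balancing principle of Pereverzev and Schock [16]. Given a budget $N\ge1$, proceed as follows.

1. Let $m$ be the largest index with $\alpha_m\ge\delta/r_0$ and $C_1(2^{m/\nu}-1)\le N$.
2. Compute $\xi_0,\dots,\xi_m$.
3. Return $\xi_k$, where $k\le m$ is the least index such that $\|\xi_k-\xi_j\|\le8\delta/\alpha_j$ for all $k\le j\le m$.

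**Theorem 4.2.** *This scheme does not use $\varphi$, costs at most $N$ evaluations, and satisfies*
$$\|\xi_k-x^\dagger\|\le22\,\varphi(\alpha_\delta)+C(a)\,\varphi(LN^{-\nu}).$$

*Proof.* Let $l=\min\{i_\delta,m\}$. For $i_\delta\le j\le m$, Theorem 3.3 gives $\|\xi_j-x^\dagger\|\le4\delta/\alpha_j$. Thus $l$ passes the test in step 3, trivially so if $l=m$. Hence $k\le l$, and by (4.1),
$$\|\xi_k-x^\dagger\|\le\frac{8\delta}{\alpha_l}+\|\xi_l-x^\dagger\|\le20\varphi(\alpha_\delta)+2\varphi(\alpha_l).$$
If $l=i_\delta$, the last term is at most $2\varphi(\alpha_\delta)$.

Otherwise $m<i_\delta$, so $\alpha_{m+1}\ge\delta/r_0$. Maximality of $m$ then forces $C_12^{(m+1)/\nu}>N$, that is, $\alpha_l<2C_1^\nu LN^{-\nu}$. Assumption 3.1(i) now bounds $\varphi(\alpha_l)$ by $C(a)\varphi(LN^{-\nu})$. □

Together with Theorem 3.4, this proves (1.3). We close with a smoothing version of the example in [5].

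**Example 4.3.** On $X=L^2(0,1)$ let
$$(Vx)(t)=\int_0^tx(s)\,ds,\qquad F(x)=V^*\big[\chi(Vx)\big],\qquad\chi(u)=(\arctan u)^3 .$$
Since $V$ maps $X$ boundedly into $C[0,1]$, the derivative $F'(x)=V^*\chi'(Vx)V$ exists and is Lipschitz continuous. From $0\le\chi'\le3$ and $s_j(V)=1/(\pi(j-\frac12))$ we get (Ms) on all of $X$, with $A=3V^*V$, $a=2$ and $L=2$.

Take $x_0=0$. Then $F'(x_0)=0$, so the range invariance condition of [5] fails. Suppose that $x^\dagger$ is smooth and nonnegative, is a positive constant near $0$, and vanishes at $1$. The function
$$W=-(x^\dagger)'/\chi'(Vx^\dagger)$$
is smooth and vanishes near $0$, and $x^\dagger=F'(x^\dagger)W'$. By Remark 3.2 we can take $\varphi$ linear.

Theorem 4.1 gives the error $O(\delta^{1/2})$ with $O(\delta^{-1/8})$ evaluations. For the same order of $\alpha$, the stopping index in [5] has the order $\delta^{-1/2}\ln(1/\delta)$.
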